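# Graphical Economics Beyond Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kakade, Kearns and Ortiz showed that approximate equilibria of a graphical economy with a fixed number of goods can be computed in polynomial time when the graph is a tree of bounded degree. We remove the degree bound, enlarge the class of graphs, and make the running time nearly linear. Our main technical results are: (1) an algorithm that computes an ε-equilibrium for $n$ consumers and $k$ goods in time $n\,(k\tau d\log n/\varepsilon)^{O(k\tau)}$ on any graph of treewidth $\tau$, or any graph given by a clique-width expression of width $\tau$, where $d$ is the growth rate of the utilities; (2) a proof that, for a constant ε, the problem is PPAD-hard with two goods on planar graphs of degree three. Together these settle the approximability of graphical equilibria on every class of graphs closed under topological minors.

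## 1 Introduction

In the exchange economy of Arrow and Debreu [1954], everyone may trade with everyone, and each good has one price. Kakade, Kearns and Ortiz [2004] (KKO in the sequel) placed the consumers on a graph and allowed trade only along its edges. Each consumer then posts its own prices. An economy with $k$ goods has $nk$ prices, so algorithms that search the price space are exponential even for fixed $k$.

The main algorithmic theorem of KKO overcomes this on trees. For fixed $k$ and fixed maximum degree $\Delta$, their algorithm **ADProp** finds an ε-equilibrium of a tree economy in time polynomial in $n$, $1/\varepsilon$, $d$ and $\log(e_+/e_-)$. Here $d$ bounds the growth of the utilities, and $e_+/e_-$ is the ratio of the largest endowment to the smallest. The exponent is proportional to $k\Delta$. The bound is therefore exponential on a star, and is $n^{\Theta(k)}$ on a path. For graphs with cycles, only heuristics were suggested.

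This paper makes the following contributions:

- An algorithm, called **SumProp**, that computes an ε-equilibrium in time $n\,(k\tau d\log n/\varepsilon)^{O(k\tau)}$ on graphs of treewidth $\tau$, **whatever their degree**. The same bound holds for graphs of **clique-width** $\tau$, given an expression for them. Such graphs can be dense: one example is a tree of countries of arbitrary sizes, with free trade inside each country and between adjacent ones.
- A running time that is **nearly linear in $n$** for every fixed $k$ and $\tau$, and that **does not depend on the endowments**. This improves on ADProp already for paths. The algorithm also needs weaker assumptions. Endowments may have zero entries, and an ordinal form of the guarantee holds with no growth condition on the utilities.
- A proof of **PPAD-hardness** for constant ε, with two goods, on planar graphs of degree three. Consequently, on a class of graphs closed under topological minors, an approximation scheme exists exactly when the treewidth is bounded, unless PPAD is solvable in polynomial time.

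## 2 A Brief History of Equilibrium Computation on Graphs

For economies without a graph and with a fixed number of goods, Deng et al. [2002] gave an approximation algorithm for linear utilities, which KKO extended to non-linear ones. Devanur and Kannan [2008] gave an exact algorithm for piecewise-linear concave utilities. With many goods, the problem is PPAD-hard (Chen et al. [2009]).

Later work on graphical economies has handled general graphs by restricting the utilities. Kakade et al. [2004] studied linear utilities on social networks. Andrade et al. [2021] added resale to the model and gave an auction algorithm under weak gross substitutes. For general utilities, we know of no improvement on ADProp. Chen and Teng [2011] give algorithms and hardness results for a different model, in which prices are global and the graph describes influence on preferences.

ADProp descends from the tree algorithm for graphical games of Kearns et al. [2001]. In related problems, large degrees have been handled by accumulating partial sums; see Ortiz and Irfan [2017] for polymatrix games, and Bienstock and Muñoz [2018] for polynomial optimization on networks of bounded treewidth. We use this idea as well. Those results have additive error on a bounded domain. In a graphical economy, wealth can vary exponentially across the graph, and every consumer is owed a relative guarantee. Sections 4 and 5.2 address this difficulty.

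## 3 Graphical Economies

We use the model of KKO. There are $n\ge2$ consumers, $k$ goods, and an undirected graph $G$ on the consumers. The neighborhood $N(i)$ includes $i$. Consumer $i$ has an endowment $e^i\in\mathbb R_+^k$ and a utility function $u_i:\mathbb R^k_+\to\mathbb R_+$. It posts prices $p^i$ and has wealth $w^i=p^i\cdot e^i$.

A *plan* for $i$ specifies a bundle $x^{ij}\ge 0$ bought from each $j\in N(i)$. Its utility is $u_i(x^i)$, where $x^i=\sum_jx^{ij}$. It is *budget constrained* if $\sum_j p^j\cdot x^{ij}\le w^i$. The market *ε-clears* if
$$(1-\varepsilon)e^j\le\sum_{i\in N(j)}x^{ij}\le e^j\qquad\text{for all }j.$$
An *ε-equilibrium* consists of prices and budget constrained plans such that the market ε-clears and each consumer obtains at least $1-\varepsilon$ times its optimal utility. Throughout, $0<\varepsilon\le1/2$.

Our three standing assumptions are implied by Assumptions I, II and IV of KKO, respectively.

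**Assumption A:** Each $u_i$ is continuous, nondecreasing and quasi-concave.

**Assumption B:** Every consumer owns some good, and every good is owned by someone in every neighborhood $N(i)$.

**Assumption C:** An oracle compares $u_i(x)$ with $u_i(x')$ in unit time.

Arithmetic operations, including $\exp$ and $\ln$, also have unit cost. KKO's remaining assumption is a *growth condition*: for some $d\ge1$, we have $u_i((1+\gamma)x)\le\exp(\gamma d)\,u_i(x)$ for all $i$, $x$ and $\gamma\ge0$. Concave utilities satisfy it with $d=1$. We can avoid it by measuring loss in money.

**Definition 1.** *An* ordinal ε-equilibrium *consists of prices and budget constrained plans such that the market ε-clears, and $u_i(x^i)\ge u_i(z)$ for every bundle $z$ that $i$ can buy for at most $(1-\varepsilon)w^i$.*

Under the growth condition, an ordinal $\varepsilon'$-equilibrium with $\varepsilon'=\varepsilon/(2d)$ is an ε-equilibrium. Indeed, every affordable $z$ satisfies
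$$u_i(z)\le\exp(2\varepsilon'd)\,u_i((1-\varepsilon')z)\le\exp(\varepsilon)\,u_i(x^i).\tag{1}$$

## 4 Smoothed Equilibria

The algorithm searches for an equilibrium of a modified economy, in which consumers depart from optimal behavior in two ways. They divide their spending on each good smoothly among the sellers, using a price index of the kind in Dixit and Stiglitz [1977]. They also spread a small part of their wealth evenly over everything on sale nearby.

Set
$$\alpha=\varepsilon/11,\qquad\omega=\exp(\alpha),\qquad\beta=(\ln n)/\alpha,\qquad K=nk/\alpha .$$
An *offer* is a pair $(j,h)$ with $e^j_h>0$. Let $m_i\le nk$ be the number of offers $(j,h)$ with $j\in N(i)$. Given positive prices for the offers, let $y^j_h=(p^j_h)^{-\beta}$ if $(j,h)$ is an offer, and $y^j_h=0$ otherwise. Define
$$Y^i_h=\sum_{j\in N(i)}y^j_h,\qquad q^i_h=(Y^i_h)^{-1/\beta}.$$
The index $q^i_h$ is at most the price of any offer of good $h$ in $N(i)$.

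Each consumer also chooses *bids* $b^i_h>0$. For each offer $(j,h)$ with $j\in N(i)$, consumer $i$ pays
$$f^{ij}_h=b^i_h\,\frac{y^j_h}{Y^i_h}+\frac{\alpha w^i}{m_i}.\tag{2}$$
Quotients of vectors below are componentwise.

**Definition 2.** *Positive prices and bids form a* smoothed equilibrium *if:*

- *(Budget) For all $i$ and $h$, we have $b^i_h\ge\alpha w^i/k$ and $\sum_{h'} b^i_{h'}=(1-\alpha)w^i$.*
- *(Clearance) For every offer, $p^j_he^j_h=\sum_{i\in N(j)}f^{ij}_h$.*
- *(Rationality) For all $i$, some maximizer $z^i$ of $u_i$ on $\{z\ge0:q^i\cdot z\le\omega^{-8}w^i\}$ satisfies $b^i/q^i\ge\omega^5z^i$.*

**Theorem 1.** *(Smoothed Equilibria Existence) Under Assumptions A and B, a smoothed equilibrium exists.*

*Proof.* We treat each component separately, so assume $G$ is connected. As in the Cobb–Douglas case (Eaves [1985]), we regard spending shares as a Markov chain.

Let $\Pi$ be the compact convex set of arrays $(\pi^{ij}_h)$, indexed by consumers $i$ and offers $(j,h)$ with $j\in N(i)$, such that $\pi^{ij}_h\ge\alpha/m_i$ and $\sum_{j,h}\pi^{ij}_h=1$. For $\pi\in\Pi$, consider the chain that moves from $i$ to $j$ with probability $\sum_h\pi^{ij}_h$. It is irreducible, because every consumer has an offer. Its stationary distribution $w$ is thus unique, positive and continuous in $\pi$. Define
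$$p^j_h=\frac1{e^j_h}\sum_{i\in N(j)}w^i\pi^{ij}_h.$$
Stationarity gives $p^j\cdot e^j=w^j$.

For each $i$, choose a probability vector $\sigma^i\in\mathbb R^k_+$ maximizing $u_i(\omega^{-8}w^i\sigma^i/q^i)$. Put
$$b^i_h=(1-2\alpha)w^i\sigma^i_h+\alpha w^i/k .$$
Let $\Phi(\pi)\subseteq\Pi$ be the set of arrays $(f^{ij}_h/w^i)$ that arise from such choices.

The maximizers form nonempty convex sets by Assumption A, and the array is affine in them. By Berge's maximum theorem, $\Phi$ has a closed graph. Kakutani's theorem therefore gives a fixed point, at which Budget and Clearance hold by construction. Rationality holds with $z^i=\omega^{-8}w^i\sigma^i/q^i$, since $u_i$ is nondecreasing and $1-2\alpha\ge\omega^{-3}$. □

The next lemma takes the place of KKO's Wealth Propagation lemma. It concerns the *values* $v^j_h=p^j_he^j_h$ of the offers, and its bound does not involve the endowments.

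**Lemma 1.** *(Local Comparability) In a smoothed equilibrium, every offer $(j,h)$ with $j\in N(i)$ satisfies*
$$w^i/K\le v^j_h\le w^j\le Kw^i .$$

*Proof.* Clearance gives $v^j_h\ge\alpha w^i/m_i\ge w^i/K$, and $w^j$ is the sum of the values of $j$'s offers. For the last inequality, exchange the roles of $i$ and $j$. □

For example, take one good and two adjacent consumers with endowments $1$ and $R$. At an exact equilibrium their wealth ratio is $R$. At a smoothed equilibrium it is at most $2/\alpha$, because the richer consumer overpays slightly. An ε-equilibrium permits such losses, and need not be close to an exact equilibrium.

## 5 Algorithms for Graphs of Bounded Width

Definition 2 refers to the graph only through sums over neighborhoods. We first arrange these sums along a shallow tree, then describe the discretization, and finally combine the two.

Recall that a *$\tau$-expression* builds a graph from single vertices with labels in $\{1,\dots,\tau\}$. The operations are disjoint union, renaming a label, and joining all vertices of one label to all vertices of another. The least such $\tau$ is the *clique-width* (Courcelle and Olariu [2000]). We assume redundant operations have been removed, so that the expression has length $n\tau^{O(1)}$.

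### 5.1 Summation Trees

A *summation tree* for $G$ is a tree of maximum degree three in which each consumer occupies its own leaf. Other leaves may be unoccupied. Each node sends each neighbor a list of sets of consumers. The sets *available* at a node are those it receives, together with $\{i\}$ at the leaf of $i$. We require:

- Every set that $t$ sends to $t'$ is a disjoint union of sets available at $t$, none of them received from $t'$.
- Every $N(i)$ is a disjoint union of sets available at the leaf of $i$.

We call these disjoint unions *recipes*, and store only the recipes. The *width* is the length of the longest list. Note that a set sent across an edge contains only consumers from the sender's side.

Following the recipes computes all neighborhood sums of any vector in an upward and a downward pass, much as in the fast multipole method (Greengard and Rokhlin [1987]).

**Lemma 2.** *(Shallow Summation Trees) From a tree decomposition of $G$ of width $\tau\ge1$ with $O(n)$ bags, or from a $\tau$-expression, one can construct a rooted summation tree with $O(n)$ nodes, width $O(\tau)$ and depth $O(\log n)$. Each of its sets is nonempty and lies in some $N(i)$. The construction takes time $\tau^{O(1)}n\log n$.*

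The proof is in Section 8.1 of the Appendix.

### 5.2 Approximate Solutions on a Scale-Free Grid

Only ratios of prices matter, and Lemma 1 bounds the ratios of values between neighbors. However, a separator of a graph with cycles may contain consumers who are far apart. The logarithm of their wealth ratio can be of order $n$. Recording it to fixed precision would cost a factor of $n$ for each such consumer.

We instead record each logarithmic ratio with an error proportional to the distance it spans. The resulting table entries no longer agree exactly, but the discrepancy can be spread out by the Lipschitz extension of McShane [1934].

We state this abstractly. Let $U$ be a set of real variables. Let $T$ be a rooted tree of maximum degree three and depth $D\ge1$. Each node $t$ has a bag $U_t\subseteq U$ of at most $W$ variables, and the bags containing any given variable form a nonempty subtree. Each node also has at most $W$ *tests*. A test examines a subset of the bag, called its *scope*, and accepts or rejects. Its answer must be unchanged when the same constant is added to all variables in its scope.

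Call $\xi\in\mathbb R^U$ *$\eta$-robust* if each test accepts *every* vector within $\eta$ of $\xi$ on its scope, in the maximum norm. Call $\xi$ *$\eta$-feasible* if each test accepts *some* such vector.

**Lemma 3.** *(Scale-Free Grid) Let $0<\eta\le1\le L$. Suppose there is an $\eta$-robust vector whose entries within each scope differ by at most $L$. Then an $\eta$-feasible vector can be found with $|T|\,(2WDL/\eta)^{O(W)}$ operations and test evaluations.*

The proof is in Section 8.2.

### 5.3 Sum Propagation for Graphical Equilibria

Fix a summation tree from Lemma 2, of depth $D$. The unknowns are the values $v^i_h$, the bids $b^i_h$, and the three kinds of sum in the table below. There are separate sums for each occurrence of a set $S$ in the tree, including $\{i\}$ and $N(i)$ at the leaf of $i$.

| Unknown | Intended meaning | Degree | Reference value |
|---|---|---|---|
| $v^i_h,\ b^i_h$ | value, bid | $1$ | $1$ |
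| $Y_h(S)$ | $\sum_{j\in S}y^j_h$ | $-\beta$ | $E_h(S)=\sum_{j\in S}(e^j_h)^\beta$ |
| $Z_h(S)$ | $\sum_{j\in S}b^j_h/Y^j_h$ | $\beta+1$ | $\sum_{j\in S}1/E_h(N(j))$ |
| $F(S)$ | $\sum_{j\in S}w^j/m_j$ | $1$ | $\sum_{j\in S}1/m_j$ |

If $E_h(S)=0$, then $Y_h(S)$ is the constant zero and is not an unknown. An unknown $X$ with degree $\gamma$ and reference value $\bar X$ is represented by the *coordinate* $\gamma^{-1}\ln(X/\bar X)$. Changing the unit of money adds the same constant to every coordinate.

Write $A\approx_\delta B$ if $|\ln(A/B)|\le\delta$, and set
$$\delta=\frac{\alpha}{30(D+1)},\qquad\eta=\frac{\delta}{2\beta+1}.$$

There is one *recipe test* for each recipe $S=S_1\sqcup\dots\sqcup S_r$. For every unknown sum $X(S)$, it checks that
$$X(S)\approx_{3\delta}X(S_1)+\dots+X(S_r).\tag{3}$$

There is one *consumer test* at the leaf of each $i$. Writing $w^i$ for $\sum_hv^i_h$, it checks that
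$$Y_h(\{i\})\approx_{3\delta}\Big(\frac{e^i_h}{v^i_h}\Big)^{\beta},\qquad Z_h(\{i\})\approx_{3\delta}\frac{b^i_h}{Y_h(N(i))},\qquad F(\{i\})\approx_{3\delta}\frac{w^i}{m_i},\tag{4}$$
$$\sum_hb^i_h\approx_{3\delta}(1-\alpha)w^i,\qquad v^i_h\approx_{3\delta}Y_h(\{i\})\,Z_h(N(i))+\alpha F(N(i)).\tag{5}$$
The first condition in (4) and the second in (5) apply only to offers.

The consumer test also checks rationality. Let $\Gamma$ be the set of vectors in $\mathbb R^k_+$ whose entries are multiples of $\alpha/k$ and sum to at most $1+\alpha$. With $q_h=Y_h(N(i))^{-1/\beta}$, the test requires
$$u_i(\omega^{-4}b^i/q)\ \ge\ u_i(\omega^{-10}w^i\sigma/q)\qquad\text{for all }\sigma\in\Gamma.\tag{6}$$

The two sides of each relation in (3)–(5) have the same degree, and the bundles in (6) have degree zero. So all tests are invariant under adding a constant to the coordinates. Following KKO, we establish two properties of the discretization.

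**Lemma 4.** *(Approximate Completeness) The coordinates of a smoothed equilibrium are $\eta$-robust, and within each scope they differ by at most $4\ln K$.*

**Lemma 5.** *(Approximate Soundness) Given $\eta$-feasible coordinates, take their values and bids, and set $p^j_h=v^j_h/e^j_h$ for each offer. Define $f$ from these prices and bids by (2), and let*
$$x^{ij}_h=\frac{f^{ij}_h}{\omega\,p^j_h}.$$
*If $(j,h)$ is not an offer, let $x^{ij}_h=0$ and let $p^j_h$ be the largest price of any offer. These prices and plans form an ordinal ε-equilibrium.*

The proofs are in Sections 8.3 and 8.4. **SumProp** builds the summation tree, applies Lemma 3 to the tests, and returns the prices and plans of Lemma 5. We can now prove our main result.

**Theorem 2.** *(SumProp) Suppose Assumptions A–C hold, and that $G$ has treewidth at most $\tau\ge1$ or is given by a $\tau$-expression. Then **SumProp** computes an ordinal ε-equilibrium in time*
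$$n\left(\frac{k\tau\log n}{\varepsilon}\right)^{O(k\tau)}\ \le\ \left(\frac{k\tau}{\varepsilon}\right)^{O(k\tau)}n^{1+o(1)}.$$
*Under the growth condition, it computes an ε-equilibrium within the same bounds with $1/\varepsilon$ replaced by $d/\varepsilon$.*

The output consists of $O(nk)$ numbers, from which each $x^{ij}_h$ is obtained in constant time. Listing all purchases takes a further $O(k)$ time per edge, which is within the stated bound in the treewidth case.

*Proof.* In the treewidth case, the algorithm of Korhonen [2021] finds a tree decomposition of width at most $2\tau+1$ in time $2^{O(\tau)}n$. In either case, apply Lemma 2. The numbers $m_i$ and the reference values are computed by following the recipes.

Let the bag of a node contain the sums for the sets on its incident edges. At the leaf of $i$, add $v^i$, $b^i$, and the sums for $\{i\}$ and $N(i)$. Each variable then lies in one bag or in two adjacent bags, and $W=O(k\tau)$.

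By Theorem 1 and Lemma 4, we may apply Lemma 3 with
$$L=4\ln K,\qquad D=O(\log n),\qquad 1/\eta=O(\varepsilon^{-2}\log^2n).$$
Checking (6) takes $(k/\varepsilon)^{O(k)}$ comparisons. Lemma 5 gives correctness, and the exact sums $Y^i_h$ needed in (2) come from following the recipes once more. This proves the first time bound.

The second follows from $(\ln n)^c\le(2c)!\,\exp(\sqrt{\ln n})$ for positive integers $c$. The last statement follows from (1). □

For fixed $\tau$, the expression need not be supplied. Korhonen and Sokołowski [2024] compute a $(2^{\tau+1}-1)$-expression for any graph of clique-width at most $\tau$ in time $n^{1+o(1)}+O(|E(G)|)$.

## 6 The Limits of Graphical Structure

Some bound on the width is necessary, even under all the assumptions of KKO. By a *type* we mean an endowment together with a utility function.

**Theorem 3.** *(Planar Hardness) For every $k\ge2$ there are a constant $\varepsilon_0>0$ and a finite list of types such that computing an $\varepsilon_0$-equilibrium is PPAD-hard for economies made of these types on planar graphs of maximum degree three. All endowments are strictly positive, and all utilities are continuous, concave and strictly increasing.*

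Neither the number of goods nor the degree can be lowered, unless PPAD is solvable in polynomial time. With one good, the economy is a linear exchange market, which is solvable in polynomial time (Jain [2007]). Graphs of degree two are covered by Theorem 2.

The proof is in Section 8.5. As in Chen et al. [2009], large traders regulate prices while small traders carry out a computation. Here each signal is a local ratio of the two prices. The main obstacle is that the overall price *level* also varies across the graph, which could distort the signals. We control it with traders that behave like electrical resistors.

**Corollary 1.** *(Dichotomy) Fix $k\ge2$, and let $\mathcal C$ be a class of graphs closed under topological minors, such as any minor-closed class. If $\mathcal C$ has bounded treewidth, then under Assumptions A–C and the growth condition, ε-equilibria on $\mathcal C$ can be computed in time $n\cdot\mathrm{poly}(\log n,d,1/\varepsilon)$. Otherwise the problem is PPAD-hard for a constant ε and $d=1$.*

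*Proof.* The first case is Theorem 2. If the treewidth is unbounded, every planar graph is a minor of a member of $\mathcal C$ (Robertson and Seymour [1986]). A minor of maximum degree three is a topological minor. So $\mathcal C$ contains all the graphs in Theorem 3. □

## 7 Open Problems in Graphical Economics

**The Exponent.** Theorem 3 rules out polynomial dependence on $\tau$, unless PPAD is solvable in polynomial time. Must the exponent grow like the product $k\tau$?

**Explicit Thresholds.** Our $\varepsilon_0$ comes from a compactness argument. How large can it be, and what accuracy is achievable on every graph?

**Resale.** Does Theorem 2 extend to the model of Andrade et al. [2021], in which goods can travel more than one edge?

## 8 Appendix: Proofs and Constructions

### 8.1 Proof of Lemma 2

We first build a summation tree of arbitrary depth, and then balance it. Empty sets are allowed until the last step.

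**From a tree decomposition.** By duplicating bags, arrange that the tree has maximum degree three and $O(n)$ nodes, and that each $i$ occupies a leaf with bag $\{i\}$ attached to a bag containing $i$.

For adjacent nodes $s,t$, let $V_{st}$ be the set of consumers whose leaves lie on the side of $s$. Let $A_{st}$ be the intersection of the two bags. Every edge of $G$ between $V_{st}$ and $V_{ts}$ has an endpoint in $A_{st}$. Node $s$ sends to $t$:

- the set $\{i\}$, for each $i\in A_{st}\cap V_{st}$;
- the set $(N(i)\cap V_{st})\setminus A_{st}$, for each $i\in A_{st}\setminus V_{st}$.

The width is at most $\tau+1$. The leaf of $i$ sends $\{i\}$ and receives $N(i)\setminus\{i\}$.

If $s$ is unoccupied, then $V_{st}$ is the disjoint union of the sets $V_{rs}$ over the neighbors $r\ne t$ of $s$. Moreover, $V_{rs}\cap A_{st}\subseteq A_{rs}$. So each set of the first kind is simply forwarded.

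For a set of the second kind, its part in $V_{rs}$ consists of $(N(i)\cap V_{rs})\setminus A_{rs}$ and some elements of $A_{rs}\cap V_{rs}$. The former is received from $r$ if $i\in A_{rs}$, and is empty otherwise. The latter are received as singletons. This gives all the recipes.

**From an expression.** Take the parse tree, keeping only its leaves and unions. For a non-root node $s$, let $V_s$ be the set of consumers below it. Partition $V_s$ into *classes* according to their labels when the parent's union is performed. All members of a class $C$ have the same set $\mathrm{out}(C)$ of neighbors outside $V_s$. Node $s$ sends each class $C$ upward and receives each $\mathrm{out}(C)$.

Each class at a node is a disjoint union of classes at its children. The set $\mathrm{out}(C)$ is the disjoint union of some classes at the sibling and $\mathrm{out}(C')$, where $C'\supseteq C$ is the class at the parent. The last term is omitted if the parent is the root. Finally, $N(i)=\{i\}\sqcup\mathrm{out}(\{i\})$. The recipes are found by a top-down pass recording which pairs of labels are joined later.

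**Balancing.** We use recursive splitting, as is standard for tree and rank decompositions (Bodlaender [1988], Courcelle and Kanté [2007]). A *piece* is a connected set of nodes of the old tree. Its *boundary edges* are those with exactly one end in it. Starting from the whole tree, repeatedly split a piece by cutting an edge, until only single nodes remain:

- If the piece has at most two boundary edges, cut an edge that leaves at most $3/4$ of its nodes on each side. Such an edge exists because the degree is at most three.
- If it has three, let $t$ be the node where the paths between them meet. Cut the edges of the piece at $t$, one at a time. Each cut splits off a piece with two boundary edges, until only $\{t\}$ remains.

Every piece has at most three boundary edges, and the recursion has depth $O(\log n)$. The recursion tree is our new tree.

Let $V_R$ be the set of consumers in a piece $R$. The parent of $R$ sends it every set that enters $R$ in the old tree. In return, $R$ sends $S\cap V_R$ for every set $S$ that leaves $R$ in the old tree. The width at most triples.

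Expanding the old recipes inside $R$ shows the following:

> A set $S$ leaving $R$ is the disjoint union of $S\cap V_R$ and some sets entering $R$ through its other boundary edges.

Suppose $R$ splits into $R_1$ and $R_2$. If $S$ leaves $R$ from $R_1$, apply this observation to $R_1$ and intersect with $V_R$. This expresses $S\cap V_R$ as the disjoint union of $S\cap V_{R_1}$ and sets $S'\cap V_{R_2}$, where $S'$ leaves $R_2$. All of these are received from the children of $R$.

A set entering $R_1$ either enters $R$ or comes from $R_2$. In the second case, the observation applied to $R_2$ expresses it through one set received from $R_2$ and sets entering $R$. The recipes for the sets $N(i)$ are unchanged.

These recipes can be computed bottom-up in time $\tau^{O(1)}$ per piece. Finally, delete the empty sets, and all sets not used directly or indirectly in the recipe of some $N(i)$. □

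### 8.2 Proof of Lemma 3

Let $H$ be the graph joining two variables whenever they share a scope. Define the metric $\rho=\min(\mathrm{dist}_H,|U|)$. For $A\subseteq U$, define the seminorm
$$\|g\|_A=\max_{a\ne a'\in A}\frac{|g(a)-g(a')|}{\rho(a,a')},$$
which is zero if $|A|\le1$.

Let $\xi^*$ be the robust vector. Translate it on each component of $H$ so that it vanishes somewhere on that component. It remains robust, and now $\|\xi^*\|_U\le L$.

The distances within all bags can be computed in time $O(|T|W^3)$. An upward pass finds, in each bag, the distances that use only scopes in its subtree. A downward pass combines these with the true distances on the intersection with the parent's bag. Each step is a shortest-path computation on one bag.

**The grid.** Put $\theta=\eta/(2D)$, and fix a minimum spanning tree of each $(U_t,\rho)$. Let $\mathcal G_t$ consist of the functions $g$ on $U_t$ that vanish at one chosen variable and satisfy the following condition: on each spanning tree edge $aa'$, the slope $(g(a)-g(a'))/\rho(a,a')$ is a multiple of $\theta/W$ in $[-L,L]$. Then
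$$|\mathcal G_t|\le(2LW/\theta+1)^W.$$

Round the slopes of $\xi^*$ toward zero to obtain $g^*_t\in\mathcal G_t$. In a minimum spanning tree, each edge on the path from $a$ to $a'$ has length at most $\rho(a,a')$. The path has fewer than $W$ edges. Hence
$$\|g^*_t-\xi^*\|_{U_t}\le\theta .$$

**The search.** We look for functions $g_t\in\mathcal G_t$ that pass the tests at their nodes and satisfy
$$\|g_s-g_t\|_{U_s\cap U_t}\le2\theta\qquad\text{for all adjacent }s,t.$$
The functions $g^*_t$ satisfy these inequalities. They also pass the tests: distinct variables in a scope are at distance one, so on each scope $g^*_t$ is within $\theta\le\eta$ of a translate of $\xi^*$. Thus a solution exists. Dynamic programming on $T$ finds one within the stated time.

**Reconstruction.** We define $\xi$ from the root downward, maintaining
$$\|\xi-g_t\|_{U_t}\le2\theta\cdot\mathrm{depth}(t).$$
On the root bag, let $\xi$ equal the chosen function.

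Let $t$ be a child of $s$, and put $\Lambda=2\theta\cdot\mathrm{depth}(t)$. The only variables of $U_t$ assigned so far are those in $A=U_s\cap U_t$. By the triangle inequality, $\|\xi-g_t\|_A\le\Lambda$. If $A$ is empty, set $\xi=g_t$ on $U_t$. Otherwise, for $a\in U_t$, set
$$\xi(a)=g_t(a)+\min_{a'\in A}\big(\xi(a')-g_t(a')+\Lambda\rho(a,a')\big).$$
This preserves the values on $A$. The minimum is $\Lambda$-Lipschitz in $a$, so the invariant is maintained.

At the end, $\|\xi-g_t\|_{U_t}\le\eta$ for all $t$. On each scope, $\xi$ is therefore within $\eta$ of a translate of $g_t$, and the test accepts that translate. □

### 8.3 Proof of Lemma 4

Give every unknown its intended meaning at a smoothed equilibrium. Then (3)–(5) hold with equality. Changing each coordinate by at most $\eta$ changes the logarithm of either side by at most $(2\beta+1)\eta=\delta$. So these checks still pass.

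The same change alters the logarithms of $b^i_h/q_h$ and $w^i/q_h$ by at most $2\eta\le\alpha$. The bundle on the left of (6) therefore dominates the maximizer $z^i$ of Definition 2. At the unperturbed indices $q^i$, the bundle on the right costs at most $\omega^{-9}(1+\alpha)w^i\le\omega^{-8}w^i$. So it is no better than $z^i$, and (6) holds. This proves robustness.

For each test there is a consumer $i$ such that all the sets involved lie in $N(i)$. For a consumer test, we take that consumer. We claim that every coordinate in the scope is within $2\ln K$ of $\ln w^i$.

For $v^i_h$ and $b^i_h$, this follows from Lemma 1 and the Budget condition. Next, $Y_h(S)/E_h(S)$ is a weighted average of the numbers $(v^j_h)^{-\beta}$ with $j\in S$. Likewise, $F(S)$ divided by its reference value is a weighted average of the $w^j$. By Lemma 1, both coordinates are within $\ln K$ of $\ln w^i$.

Finally, $Z_h(S)$ divided by its reference value is a weighted average of the numbers
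$$\frac{b^j_h\,E_h(N(j))}{Y^j_h}\in\big[(w^j/K)^{\beta+1},\,(Kw^j)^{\beta+1}\big],\qquad j\in S.$$
Since $w^j$ is within a factor $K$ of $w^i$, the claim follows. □

### 8.4 Proof of Lemma 5

By feasibility, (3)–(5) hold with $5\delta$ in place of $3\delta$. In this proof, $y^j_h$, $Y^i_h$, $q^i$ and $w^i$ are the exact quantities determined by the output prices. The symbols $Y_h(S)$, $Z_h(S)$ and $F(S)$ denote the computed unknowns.

**Clearance.** A chain of nested recipes follows a path in the tree, so it has length at most $2D+1$. Adding nonnegative terms does not amplify relative error. Since $5\delta(2D+2)=\alpha/3$, relations (3) and (4) give
$$Y_h(N(j))\approx_{\alpha/3}Y^j_h,\qquad F(N(j))\approx_{\alpha/3}\sum_{i\in N(j)}\frac{w^i}{m_i},\qquad Z_h(N(j))\approx_{2\alpha/3}\sum_{i\in N(j)}\frac{b^i_h}{Y^i_h}.$$
The third estimate uses the first. Substitute these into (5). As $2\alpha/3+10\delta\le\alpha$, we obtain
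$$p^j_he^j_h\approx_\alpha\sum_{i\in N(j)}f^{ij}_h .$$
The demand for each offer thus lies between $\omega^{-2}e^j_h$ and $e^j_h$. So the market ε-clears.

**Budgets.** By (2) and (5), consumer $i$ spends
$$\omega^{-1}\Big(\sum_hb^i_h+\alpha w^i\Big)\le\omega^{-1}\exp(5\delta)\,w^i\le w^i.$$

**Rationality.** Fix $i$ and $h$, and let $\pi_j=y^j_h/Y^i_h$ for the owners $j\in N(i)$ of good $h$. These numbers sum to one, and $1/p^j_h=\pi_j^{1/\beta}/q^i_h$. By convexity,
$$x^i_h\ \ge\ \frac{b^i_h}{\omega q^i_h}\sum_j\pi_j^{1+1/\beta}\ \ge\ \frac{b^i_h}{\omega q^i_h}\,n^{-1/\beta}\ =\ \omega^{-2}\,\frac{b^i_h}{q^i_h}.$$

The consumer test accepts some vector within $\eta$ of the given coordinates. Let $\tilde b,\tilde w,\tilde q$ be the quantities in (6) for that vector. Since $\alpha/(3\beta)+2\eta\le\alpha$, we have
$$\tilde b_h/\tilde q_h\approx_\alpha b^i_h/q^i_h,\qquad\tilde w/\tilde q_h\approx_\alpha w^i/q^i_h.$$
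In particular, $x^i\ge\omega^{-4}\tilde b/\tilde q$.

Suppose $i$ can buy $z$ for at most $(1-\varepsilon)w^i\le\omega^{-11}w^i$. Every price for good $h$ in $N(i)$ is at least $q^i_h$. By Assumption B, this includes the prices of non-offers. Therefore
$$\sum_h\omega^{10}z_h\tilde q_h/\tilde w\le1.$$
Round each term up to a multiple of $\alpha/k$. This gives $\sigma\in\Gamma$ with $z\le\omega^{-10}\tilde w\sigma/\tilde q$. Monotonicity and (6) now give $u_i(x^i)\ge u_i(z)$. □

### 8.5 Proof of Theorem 3

We take $k=2$ until the last paragraph. Write $[x]=\min(1,\max(0,x))$. The integer $M$ is a large constant to be fixed later, and the constants in $O(\cdot)$ do not depend on it.

We reduce from Pure-Circuit. An instance consists of variables and gates, and each variable is the output of exactly one gate and an input of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to these conditions:

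- A NOT gate with input $0$ or $1$ outputs the opposite bit.
- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is a bit, and if the input is a bit, then both outputs equal it.

This problem is PPAD-complete (Deligkas et al. [2022], Corollary 2.3).

**Step 1: A planar circuit with long wires.** We build a directed graph whose vertices carry numbers in $[0,1]$. Each vertex has a rule that prescribes its number in terms of its in-neighbors.

Draw the instance in the plane, with gates as points and variables as directed curves, using polynomially many simple crossings. Replace each stretch of curve between consecutive gates or crossings by a path of $M$ *repeaters*, with rule $s\mapsto[3s-1]$. Let $s,s'$ be the numbers at the last repeaters entering a gate or crossing. We use these gadgets:

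- NOT is one vertex with rule $[2-3s]$.
- NOR is one vertex with rule $[2-3s-3s']$.
- PURIFY is two vertices, with rules $[5s-1]$ and $[5s-3]$.
- A crossing has vertices $m=[(s+s')/2]$ and $m'=[m]$, followed by a copy $[2m'-s']$ of $s$ and a copy $[2m'-s]$ of $s'$.

The crossing is an arithmetic form of the usual Boolean crossover (McColl [1981]). With its inputs it forms a $2\times3$ grid, in which each input and its copy occupy opposite corners. So the graph is planar and has maximum degree three.

Read a number at most $1/10$ as $0$, a number at least $9/10$ as $1$, and anything else as $\bot$. Suppose all rules hold to within $1/100$. A crossing then copies each input to within $1/20$, and the next repeater restores any bit. Thus bits travel correctly along the curves, and the outputs of the gate gadgets solve the instance.

Now subdivide each arc with *inverters* $s\mapsto[1-s]$. Use one inverter if the arc's coefficient is positive and two if it is negative. After rewriting the rules at the heads, every rule has the form
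$$s_v=\Big[c_v-\sum_{u\to v}a_{uv}s_u\Big],\qquad a_{uv}>0,\tag{7}$$
with coefficients from a fixed finite list. The absolute values of the input coefficients of each old rule sum to at most $6$. So it suffices to satisfy (7) to within $10^{-4}$.

Give the original vertices class $0$, the last inverter on each arc class $1$, and the other inverters class $2$. Every arc then has one of the forms $0\to1$, $0\to2$, $2\to1$ or $1\to0$.

**Step 2: The economy.** A *market* consists of one consumer, its *center*, adjacent to at most three others, its *ports*. A *link* between two markets is a single consumer adjacent to one port in each. Each market $v$ has a *money good* $g(v)$, another good $\bar g(v)$, and a constant $\mu_v$.

Each circuit vertex becomes a *signal market*. Its money good is good $1$ in class $0$, and good $2$ otherwise. We set $\mu_v=2$ in class $2$, and $\mu_v=1$ otherwise.

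For each arc $u\to v$, join the two markets by a *signal link*. In parallel, join them by a path through new *anchor markets*, each with $\mu=25$. Use one anchor if $g(u)=g(v)$ and two otherwise, so that money goods alternate along the path. Consecutive markets on the path are joined by *resistor links*.

A signal market has one port for each incident arc, and an anchor has one port. Each port meets two links. The graph is planar and has maximum degree three.

Let $C=M^2$, and let $\nu_v$ be the number of arcs $u\to v$ with $g(u)\ne g(v)$. Let $B_0$ be a constant bounding the total amount of either good owned by the links at any one market. Put $B_1=1000B_0$ and $B_2=1000B_1$. The types are as follows, with the thresholds $\Theta_v$ chosen in Step 5.

| Consumer | Endowment | Utility |
|---|---|---|
| Resistor link between $u,v$ | $C/\mu_u$ of $g(u)$, and $C/\mu_v$ of $g(v)$ | $\min_{1/20\le t\le20}(tx_1+x_2/t)$ |
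| Signal link for $u\to v$ | $(1+\nu_v)a_{uv}\mu_v/\mu_u$ of $\bar g(u)$, and $1$ of $g(u)$ | $10x_{g(v)}+x_{\bar g(v)}$ |
| Port | $(B_1,B_1)$ | $1000\min(x_1,x_2)+x_1+x_2$ |
| Center of anchor $v$ | $(B_2,B_2)$ | $100x_{g(v)}+x_{\bar g(v)}$ |
| Center of signal market $v$ | $(B_2,B_2)$ | $x_{\bar g(v)}+\int_0^{x_{g(v)}}\frac{dt}{4+[t-\Theta_v]}$ |

All these utilities are continuous, concave, strictly increasing, and unbounded along each axis.

Call a consumer *exact* if its plan is optimal and its own goods clear exactly. In Steps 3–5 we fix a signal market $v_0$. We assume that prices are positive and that all consumers within distance $10M$ of its center are exact. This region contains every market and link we examine, together with their neighbors.

An exact consumer spends all its wealth and buys only at the lowest available prices. Hence any group of exact consumers pays outsiders exactly as much as it receives from them.

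**Step 3: Prices in markets and at links.** Let $p$ be the prices of a center, and suppose by symmetry that $p_2\ge p_1$. The center pays its ports at most $3B_1(p_1+p_2)\le6B_1p_2$. So it sells them at most $6B_1$ units of good $2$, and buys the rest itself.

Its marginal utilities are within a factor $100$ of each other, so this purchase implies $p_2\le100p_1$. Hence it sells at most $600B_1<B_2$ units of good $1$, and it buys both goods from itself. Its price ratio therefore equals its marginal rate of substitution, and the prices of its ports are at least $p$.

Every member of the market can buy at prices $p$. So the market pays its links at most $B_0(p_1+p_2)$. The links consequently buy at most $101B_0<B_1$ units of either good from a port. The rest is bought by the port or the center, which forces the port's prices to equal $p$.

Suppose a link offered a port some good $h$ at a price below $p_h$. The port would then buy $h$ only from links, obtaining at most $B_0$ units. Of the other good it would obtain at most $101B_1$ units, since it buys that good either at the center's price or only from links. Its utility would be at most $1001B_0+101B_1$. This is less than the utility $1002B_1$ of its own endowment, a contradiction.

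So the links' prices are at least $p$, and the unique optimal bundle of each port is $(B_1,B_1)$. The center's consumption of a good is therefore $B_2$ plus the market's net purchases from its links.

Define the *level* $\lambda_v$ of a market by $p^v_{g(v)}=\mu_v\lambda_v$. The center's marginal rate of substitution gives
$$p^v_{\bar g(v)}=\begin{cases}\lambda_v/4&\text{at an anchor,}\\ \mu_v\lambda_v(4+s_v)&\text{at a signal market.}\end{cases}\tag{8}$$
Here $s_v=[x_v-\Theta_v]$, where $x_v$ is the center's consumption of its money good.

Now consider a link between $u$ and $v$. Its price for good $h$ is at least $\max(p^u_h,p^v_h)$. Equality holds, because someone buys that good from it. If $p^u_h>p^v_h$, the link sells all its good $h$ to $u$ and buys good $h$ only from $v$.

**Step 4: Nearby levels are nearly equal.** A resistor link faces a price ratio in $[1/100,100]$. Its utility is concave, and equals $2\sqrt{x_1x_2}$ when $x_2/x_1\in[1/400,400]$. So it spends half its wealth on each good.

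Let $\varphi_{uv}$ be the net payment from $u$ to the resistor link between $u$ and $v$. This is also the link's net payment to $v$. We claim that
$$\varphi_{uv}=\kappa_{uv}(\lambda_u-\lambda_v)\qquad\text{for some }\kappa_{uv}=\kappa_{vu}\in[C/2,3C].\tag{9}$$

By (8), we have $p^v_{g(u)}<\mu_u\lambda_v/2$, and likewise with $u$ and $v$ exchanged. Suppose $\lambda_u\ge\lambda_v$. The link has wealth at least $C(\lambda_u+\lambda_v)$, and spends half of it buying $g(u)$ from $v$. It receives at most $C\lambda_v$ from $v$. Hence
$$\varphi_{uv}\ge C(\lambda_u-\lambda_v)/2.$$
If $\lambda_u\le2\lambda_v$, then $g(v)$ is strictly dearer at $v$, and equality holds. Otherwise, bound $\varphi_{uv}$ by the value of the link's endowment at the prices of $u$. This is at most $3C\lambda_u/2\le3C(\lambda_u-\lambda_v)$, which proves (9).

A market $u$ pays its signal links $O(\lambda_u)$. Since its payments balance its receipts,
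$$\sum_v\kappa_{uv}(\lambda_u-\lambda_v)\ge-O(\lambda_u).\tag{10}$$

We now use a discrete form of the logarithmic energy estimate for positive superharmonic functions (Moser [1961]). Consider the graph whose vertices are the markets and whose edges are the resistor links. It is a subdivision of the circuit, whose gadgets have bounded size and are separated by paths of length at least $M$. So the ball of radius $M+4$ about $v_0$ contains $O(M)$ markets.

Using distance in this graph, put
$$\chi_u=\big[1-(\mathrm{dist}(u,v_0)-3)/M\big].$$
Multiply (10) by $\chi_u^2/\lambda_u$, sum over the markets with $\chi_u>0$, and apply the identity
$$(\lambda_u-\lambda_v)\Big(\frac{\chi_u^2}{\lambda_u}-\frac{\chi_v^2}{\lambda_v}\Big)=(\chi_u-\chi_v)^2-\lambda_u\lambda_v\Big(\frac{\chi_u}{\lambda_u}-\frac{\chi_v}{\lambda_v}\Big)^2.$$
Summing over the resistor links at these markets, we get
$$\sum_{uv}\kappa_{uv}\lambda_u\lambda_v\Big(\frac{\chi_u}{\lambda_u}-\frac{\chi_v}{\lambda_v}\Big)^2\le\sum_{uv}\kappa_{uv}(\chi_u-\chi_v)^2+O(M)=O(M).$$
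The last step holds because each of the $O(M)$ terms is at most $3C/M^2=3$.

For a resistor link with $\chi_u=\chi_v=1$, it follows that $(\lambda_u-\lambda_v)^2/(\lambda_u\lambda_v)=O(1/M)$. Every circuit neighbor $u$ of $v_0$ is joined to it by at most three such links. Hence
$$\lambda_u/\lambda_{v_0}=1+O(M^{-1/2}).\tag{11}$$

**Step 5: The market computes its rule.** Write $v=v_0$. For large $M$, equations (8) and (11) determine where each good is dearer across every link at $v$:

- Across a resistor link, each market is strictly dearer in its own money good.
- Across an arc whose money goods differ, each market is strictly cheaper in its own money good.
- Across an arc of the form $2\to1$, both goods are strictly dearer at the tail.

A signal link at $v$ can buy the money good of its head for less than $3\lambda_v$, while the other good costs it more than $\lambda_v/2$. So it spends all its wealth on the money good of its head, which it buys from the head.

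We now count the net purchases of $g(v)$ by market $v$. Each resistor link contributes $C/\mu_v$. An outgoing signal link contributes $1$ if its arc has the form $2\to1$, and $0$ otherwise. An incoming link from $u$ sells none of $g(v)$ to $v$, and buys the amount
$$(1+\nu_v)a_{uv}(4+s_u)\frac{\lambda_u}{\lambda_v}+\begin{cases}4+s_v&\text{if }g(u)\ne g(v),\\ 2\lambda_u/\lambda_v&\text{otherwise.}\end{cases}$$
By (11),
$$x_v=A_v-(1+\nu_v)\sum_{u\to v}a_{uv}s_u-\nu_vs_v+O(M^{-1/2}),$$
where the constant $A_v$ depends only on $M$ and on the classes and coefficients of the arcs at $v$.

We choose $\Theta_v=A_v-(1+\nu_v)c_v$. Then
$$s_v=\big[(1+\nu_v)r-\nu_vs_v\big],\qquad\text{where }r=c_v-\sum_{u\to v}a_{uv}s_u+O(M^{-1/2}).$$
For a given $r$, the value $[r]$ solves this equation. It is the only solution, because the right side is nonincreasing in $s_v$. So (7) holds at $v_0$ with error $O(M^{-1/2})$.

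Fix $M$ so that this error is below $10^{-5}$. The list of types is now finite and independent of the instance.

**Step 6: From exact to approximate equilibria.** Consider an ε-equilibrium with $\varepsilon\le1/2$. Each consumer's consumption is bounded by a constant, and hence so is its optimal utility. Since utilities are unbounded along each axis, all prices are positive, and $w^i/p^j_h$ is bounded by a constant for all $h$ and all $j\in N(i)$. Endowments are positive, so any two prices posted by equal or adjacent consumers are within a constant factor.

From the center's prices in each signal market, decode
$$s_v=\big[p^v_{\bar g(v)}/p^v_{g(v)}-4\big].$$
We claim that for some constant $\varepsilon_0>0$, the numbers decoded from any $\varepsilon_0$-equilibrium satisfy (7) to within $10^{-4}$.

Suppose not. Then there is a sequence of instances and ε-equilibria, with $\varepsilon\to0$, each having a market $v_0$ where the error exceeds $10^{-4}$. Scale the prices so that the center of $v_0$ charges $1$ for good $1$. There are finitely many possible balls of radius $10M+2$ about this center, counting the types. Pass to a subsequence on which the ball is fixed and all prices and purchases in it converge.

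The limiting prices are positive, and optimal utility is continuous at positive prices. So in the limit, every consumer within distance $10M+1$ is exact. By Step 5, the limiting error at $v_0$ is below $10^{-5}$, a contradiction.

Every $\varepsilon_0$-equilibrium therefore yields a solution of the Pure-Circuit instance. The construction and the decoding take polynomial time, which proves the theorem for $k=2$.

For $k>2$, replace good $2$ by $k-1$ perfect substitutes, and divide each endowment of it equally among them. Decode using the first substitute. In the limit above, each consumer within distance $10M$ posts the same price for all the substitutes, since nobody would buy a dearer one. Merging the substitutes gives the two-good situation of Steps 3–5, and the same contradiction follows. □
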